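# Where Does the Metropolis Algorithm Profit From Its Acceptance Rule? A Separation on Ising Rings With Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis algorithm (MA) accepts a worse solution with a probability that depends on the size of the loss. Doerr, El Ghazi El Houssaini, Rajabi, and Witt showed that this rule does not pay off on most Cliff functions, and they asked what explains the success of the MA. We give a classic problem on which using the size of the loss is decisive for almost all instances.

On every Ising ring with edge weights in $[1,4]$, the MA with temperature $1/\ln n$ has expected runtime $O(n^7\log n)$. For independent uniform weights and a random start, every $(1+1)$-type algorithm whose acceptance decisions use only the *sign* of the fitness difference needs $\exp(\Omega(n^{1/400}))$ iterations with overwhelming probability. This lower bound assumes one-bit flips, or unbiased global mutation satisfying a regularity condition. It allows restarts and adaptive parameters. It covers the standard and the fast (1+1) EA, the (1+1) EA with stagnation detection, and the move-acceptance hyper-heuristics. It does not cover populations or crossover.

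## 1 Introduction

A heuristic that keeps a single search point can leave a local optimum by a large mutation or by accepting a worse solution. The Metropolis algorithm (MA) takes the second route, and it accepts small losses more readily than large ones. The (1+1) EA and the move-acceptance hyper-heuristics only ask whether the offspring is better or worse than its parent.

It is not obvious that the extra information helps. Doerr, El Ghazi El Houssaini, Rajabi, and Witt [6] analyzed the MA on Cliff, a benchmark that appears to suit it well. Even at the best temperature, it loses to the elitist (1+1) EA on most instances. They observe that the known examples with a large advantage for the MA were built for that purpose, and they leave open what makes the MA successful.

We prove a large advantage on a problem that involves no such construction. We take the Ising ring, which the (1+1) EA solves in expected time $O(n^3)$ [10], and give its edges independent weights uniform in $[1,4]$.

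- The MA with temperature $1/\ln n$ has expected runtime $O(n^7\log n)$ for all weights in $[1,4]$ (Theorem 1). This also holds with the global mutation operators proposed for the MA in [6].
- For almost all weights, every sign-based $(1+1)$-type algorithm needs $\exp(\Omega(n^{1/400}))$ iterations from a random start (Theorem 2). The algorithm must use one-bit flips or a regular unbiased mutation operator, as defined in Section 3. It may be elitist or not, may restart, and may choose its parameters with full knowledge of the instance and the run.

The mechanism is as follows. The endpoints of all heavy edges must eventually agree on one bit value. To change the value at a heavy edge by single flips, one has to break that edge. This can be done by moving an existing defect onto it or, at a higher cost, by creating two new defects. The MA exploits the difference in cost, so defects travel while new ones stay rare. A sign-based rule sees two worsenings and treats them alike.

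Global mutation offers two further options: defects can jump, and a loss can be hidden behind a gain elsewhere on the ring. Most of our proof is spent on showing that neither option helps.

To our knowledge, this is the first superpolynomial advantage of the MA over the (1+1) EA that holds for almost all instances of a classic problem and survives restarts. The result is asymptotic. We have not optimized exponents or constants, and we make no claim about practical problem sizes.

## 2 Previous Works

Jansen and Wegener [13] and Oliveto et al. [19] constructed functions on which the MA is superpolynomially faster than the (1+1) EA. Doerr and Lengler [8] constructed classes that are exponentially hard for elitist black-box algorithms. On the DLB benchmark, the MA gains a factor of about $n$ [23].

The classic successes of the MA on combinatorial problems are shared by elitist methods. This is so for approximate matchings [21, 11] and for planted bisections [15, 3]. Wegener [24] used spanning trees to separate simulated annealing from the MA.

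The move-acceptance hyper-heuristic [16] accepts worsenings with a probability that is independent of their size. It solves Cliff in cubic time and thus far outperforms the MA there [17]. Variants with global mutation and with an only-worsening rule were analyzed in [5] and [1].

For unweighted Ising models, Fischer and Wegener [10] treated the ring, and Fischer [9] proved a polynomial bound for the MA in two dimensions. Sudholt [22] showed an exponential advantage of crossover over mutation on trees. Physicists have long known that spin systems with random couplings have many metastable states and freeze at zero temperature [4, 18]. Our lower bound builds on this picture. It must also handle moves that couple distant parts of the ring, and the adaptive acceptance of worsenings.

Our upper bound is a routine use of canonical paths [14, 2]. The lower bound combines switching arguments with exponential drift in the style of Hajek [12].

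## 3 Preliminaries

Throughout, $n$ is sufficiently large and
$$s:=\lfloor n^{1/400}\rfloor .$$

### 3.1 The Weighted Ising Ring

The vertices are $1,\dots,n$, taken modulo $n$. Edge $i$ joins $i$ and $i+1$ and has weight $w_i\in[1,4]$. It is *broken* in $x\in\{0,1\}^n$ if $x_i\ne x_{i+1}$, and *intact* otherwise. The task is to minimize the *cost*
$$c(x)=\sum_{i\text{ broken}}w_i .$$
The optima are $0^n$ and $1^n$. For even $n$, negating every second bit turns this into the weighted maximum cut problem on a cycle.

Let $x\oplus M$ arise from $x$ by flipping the bits in $M$. The *gain* of $M$ at the current point $x$ is $g(M)=c(x)-c(x\oplus M)$. We write $g(v)$ for $g(\{v\})$. Note that $|g(M)|\le 8|M|$.

An *arc* $\{a+1,\dots,b\}$ has the boundary edges $a$ and $b$. Its gain is $\pm w_a\pm w_b$, with a plus sign for each broken boundary edge. The *components* of $M$ are its maximal arcs, and $g(M)$ is the sum of their gains. A vertex is *free for $M$* if it is neither in $M$ nor adjacent to $M$. At most $3|M|$ vertices are not free.

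### 3.2 The Metropolis Algorithm and Sign-Based Algorithms

The MA with parameter $\alpha>1$, that is, with temperature $1/\ln\alpha$, flips one random bit of $x$. It accepts the result $y$ with probability $\min\{1,\alpha^{c(x)-c(y)}\}$.

A *sign-based algorithm* starts at a uniformly random point and repeats the following.

1. Choose a distribution $p$ on $[0..n]$ and one of four rules: *elitist* (accept only improvements), *blind* (accept everything), *only-worsening* (accept only worsenings), or *idle* (accept nothing).
2. Draw a *radius* $r$ from $p$ and a uniformly random set $M$ of $r$ vertices.
3. Evaluate $x\oplus M$ and apply the rule.

The choices in step 1 may be random and may depend on the weights and on the whole history. Accepting improvements and worsenings with any two probabilities is a random choice among the four rules. A restart is a blind step with a binomial radius. For all algorithms, the *runtime* $T$ is the first time an optimum is sampled.

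Complementary strings have the same cost. Whenever more than $n/2$ bits are to be flipped, we therefore flip the other bits instead. So $r\le n/2$ from now on, and $p$ denotes the distribution after this folding. With continuous random weights, almost surely no nonempty $M$ has gain zero, so ties play no role.

We call $p$ *regular at $x$* if
$$p(r)\ge s^{-r}\qquad\text{and}\qquad p(r+1)\le s\,p(r)$$
for every $r\in[1..s]$ such that a strictly better point lies within Hamming distance $r$ of $x$. Section 4.3 verifies this condition for common operators. We consider two classes of sign-based algorithms.

- **(G)** In every elitist step, $p$ is regular at the current point.
- **(L)** Every step that is not blind flips exactly one bit.

We use the following standard consequence of the Azuma–Hoeffding inequality. Let $M$ be a uniformly random $r$-set, and let $\varphi(M)$ change by at most $L$ when one element of $M$ is exchanged. Then, for all real $z$ and all $u\ge0$,
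$$E\big[e^{z(\varphi-E\varphi)}\big]\le e^{z^2L^2r/2},\qquad \Pr[\varphi\ge E\varphi+u]\le e^{-u^2/(2L^2r)}. \tag{1}$$

## 4 Mathematical Runtime Analysis

### 4.1 The Metropolis Algorithm

**Theorem 1.** *For all weights in $[1,4]$, all $\alpha\ge n$, and every starting point, the MA has $E[T]=O(\alpha^4n^3\log\alpha)$. The same holds if its one-bit flip is replaced by a fixed radius distribution with $p(1)=\Omega(1)$.*

*Proof.* The MA is reversible with respect to $\pi(x)=\alpha^{-c(x)}$. We have $\sum_x\pi(x)\le2(1+1/\alpha)^n\le 2e$. Let $Q(y,y')=\pi(y)P(y,y')$, where $P$ is the transition matrix. For Hamming neighbors, $Q(y,y')=\min\{\pi(y),\pi(y')\}/n$.

Connect each $x$ to an optimum by setting the bits $2,\dots,n$ to the value $x_1$, in this order. Consider a step $y\to y'$ of such a path that flips bit $i$. The point $y$ determines $x_1,x_i,\dots,x_n$. Hence it determines the weight $c'$ of the broken edges of $x$ among $i,\dots,n$.

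Both $y$ and $y'$ have cost at most $c'+4$, so $Q(y,y')\ge\alpha^{-c'-4}/n$. The points $x$ that use this step are determined by their broken edges among $1,\dots,i-1$. Their total $\pi$-weight is thus at most
$$\alpha^{-c'}(1+1/\alpha)^n\le e\,n\alpha^4\,Q(y,y').$$

Let $\varphi$ vanish on the two optima. The Cauchy–Schwarz inequality along the paths, which have length at most $n$, gives
$$\sum_x\pi(x)\varphi(x)^2\le\Lambda\sum_{\{y,y'\}}Q(y,y')(\varphi(y)-\varphi(y'))^2,\qquad \Lambda=e\,n^2\alpha^4 .$$

Let $K$ be the restriction of $P$ to the non-optimal points. It is self-adjoint on $\ell^2(\pi)$, and the last sum equals $\langle\varphi,(I-K)\varphi\rangle_\pi$. So the largest eigenvalue of $K$ is at most $1-1/\Lambda$. Since $K$ has non-negative entries, this eigenvalue is also its norm. Therefore
$$\Pr\nolimits_x[T>t]=(K^t\mathbf 1)(x)\le\sqrt{2e/\pi(x)}\;e^{-t/\Lambda}.$$
With $\pi(x)\ge\alpha^{-4n}$, we obtain $E[T]=O(\Lambda n\log\alpha)$.

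For another radius distribution, the values of $Q$ on Hamming neighbors are multiplied by $p(1)$, and the additional terms in the sum are non-negative. So the argument applies with $\Lambda/p(1)$ in place of $\Lambda$. ∎

### 4.2 Sign-Based Algorithms

The following is our main result.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. If the weights are independent and uniform in $[1,4]$, then with probability at least $1-e^{-\sqrt n}$ the instance is such that every sign-based algorithm of class (G) or (L) satisfies*
$$\Pr[T\le e^{\gamma s}]\le e^{-\gamma s}.$$

The proof tracks a set of heavy edges, called peaks. Near a peak, a defect always has an improving jump that is much shorter than any long jump across or onto the peak. Long jumps at peaks are therefore rare (Lemma 5).

A single flip can break a peak whose bits are $00$. We show that this is either matched by a comparable chance of breaking peaks with bits $11$, or paid for by a decrease of the cost (Lemma 6). A potential function then shows that the peaks do not all become $11$ (Lemma 7). By symmetry, they do not all become $00$.

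#### Typical instances

Let $\eta=s^{-57}$. An edge $i$ is a *peak* if the following hold.

- **(P1)** $w_i\ge3.9$ and $w_{i-1},w_{i+1}\le1.2$.
- **(P2)** Every edge $a$ with $|a-i|\le s$ has a lighter edge within distance $\frac34\max\{|a-i|,2\}$.
- **(P3)** The weights of the edges within distance $2s$ of $i$ differ pairwise by at least $\eta$.

By (P1), an endpoint $v$ of a peak satisfies
$$-5.2\le g(v)\le-2.7\ \text{ if the peak is intact},\qquad g(v)\ge2.7\ \text{ if it is broken}. \tag{2}$$

An edge is *flat* if neither adjacent edge is lighter by $0.1$ or more. A vertex $v$ is *light* if $w_{v-1}\le1.05$ and $1.15\le w_v\le1.25$. At every search point, a light vertex has $|g(v)|\ge0.1$ and $g(v)\ge-2.3$.

**Lemma 3.** *With probability at least $1-e^{-\sqrt n}$, all of the following hold.*

1. *$S:=\sum_iw_i\ge2.45n$.*
2. *The flat edges have total weight at most $0.8n$.*
3. *At least $n/2000$ vertices are light.*
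4. *There are $N\ge ns^{-56}$ peaks at pairwise distance at least $5s$.*

*Proof.* An edge has expected weight $2.5$, and a vertex is light with probability $1/1800$. Writing a weight as $1+3u$, the expected contribution of an edge to the sum in (ii) is at most
$$\int_0^1(1+3u)\big((1-u)^2+\tfrac1{15}\big)\,du=\tfrac34 .$$
By the bounded differences inequality, the first three claims fail with probability $e^{-\Omega(n)}$.

For the last claim, let $d_0=1$ and $d_{k+1}=\lceil5d_k/4\rceil$. Then
$$d_{k+2}-1-d_k\le\tfrac34\max\{d_k,2\}. \tag{3}$$
Indeed, the left side is $1$ for $d_k\le3$ and at most $(9d_k+11)/16$ for $d_k\ge4$.

Let $k^*$ be the first index with $d_{k^*}>s$, so that $k^*\le1+\log_{5/4}s$. Fix an edge $i$. On each side of $i$, let block $k\in[0..k^*]$ consist of the edges whose distance from $i$ lies in $[d_k,d_{k+1})$. Call the block *good* if its minimum weight lies in
$$(1+0.2/d_{k+1},\ 1+0.2/d_k].$$
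The block has $m\in[d_k/4,d_k]$ edges, so it is good with probability
$$\Big(1-\frac1{15d_{k+1}}\Big)^m-\Big(1-\frac1{15d_k}\Big)^m\ge\frac{m}{75d_k}\cdot\frac{14}{15}\ge\frac1{400}.$$

Suppose that $w_i\ge3.9$ and all blocks are good. Then (P1) holds. Moreover, each edge of a block $k<k^*$ is heavier than the lightest edge of block $k+1$, so (3) gives (P2). This event has probability at least $\frac1{30}400^{-2(k^*+1)}\ge2s^{-54}$, because $2\log_{5/4}400<53.8$.

Property (P3) fails with probability $O(s^2\eta)\le s^{-54}$. So $i$ is a peak with probability at least $s^{-54}$. These events are independent for $\lfloor n/(5s)\rfloor$ edges spaced $5s$ apart. By a Chernoff bound, the last claim fails with probability $\exp(-\Omega(ns^{-55}))$. ∎

We fix such an instance, without ties, and use the word "peak" only for these $N$ edges. We write $Z_0$ and $Z_1$ for the numbers of peaks with bits $00$ and $11$, and $Z_b$ for the number of broken peaks.

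#### Large mutations

For $1\le r\le n/2$, a random $r$-set contains exactly one endpoint of a given edge with probability
$$\sigma_r=\frac{2r(n-r)}{n(n-1)}\in\Big[\frac rn,\ \frac12+\frac1n\Big].$$
Hence $E[g(M)]=\sigma_r(2c(x)-S)$. In particular,
$$E[g(M)]\le-0.05\,r\qquad\text{if }c(x)\le1.2n. \tag{4}$$

Call an iteration *exceptional* in either of these cases:

- $c(x)\le1.2n$, $|M|>s$, and $g(M)\ge0$;
- $c(x)>1.2n$ and $c(x\oplus M)<1.1n$.

**Lemma 4.** *Given any history, an iteration is exceptional with probability $e^{-\Omega(s)}$.*

*Proof.* Condition on $r$ and apply (1) to $g$ with $L=16$. In the first case, use (4). In the second case, use that $E[c(x\oplus M)]\ge\min\{c(x),S/2\}-4\ge1.2n-4$. ∎

#### Elitist steps

In the next two lemmas we consider one elitist step with a regular $p$. We *truncate* the step, which means that sets of more than $s$ vertices are rejected.

Let $q(M)=p(|M|)/\binom n{|M|}$ be the probability of drawing $M$, and let $\zeta=3s^2/n$. Regularity implies that, whenever $g(M')>0$ and $|M'|\le|M|\le s$,
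$$q(M')\ge(sn)^{-|M'|}\qquad\text{and}\qquad q(M)\le\zeta^{|M|-|M'|}\,q(M'). \tag{5}$$
For every vertex set $A$, we also have
$$\Pr[A\subseteq M\text{ and }|M|\le s]\le(s/n)^{|A|}. \tag{6}$$

Let $D$ be the expected decrease of the cost in this step. Let $R$ be the expected number of peaks that change from $11$ to broken. For each $u>0$, the sets of size at most $s$ and gain at least $u$ have total probability at most $D/u$.

An arc is *long* if it has between $2$ and $s$ vertices and contains an endpoint of a peak.

**Lemma 5.** *The expected number of long arcs that are components of an accepted set is at most $s^{63}D/\sqrt n$.*

*Proof.* Each peak has at most $s^2$ long arcs. Let $A$ be a long arc of size $j$ at the peak $i$. Both boundary edges of $A$ are within distance $j$ of $i$. Let $a$ be the heavier one.

*Case 1: $a$ is intact.* Then $g(A)\le-\eta$ by (P3). If $A$ is a component of an accepted set $M$, then $g(M\setminus A)\ge\eta$. By (5), this happens with probability at most $\zeta^2D/\eta$. There are at most $ns$ long arcs, so this case contributes $O(s^{62}D/n)$.

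*Case 2: $a$ is broken.* By (P2) and (P3), there is an edge $a'$ with $|a-a'|\le3j/4$ and $w_{a'}\le w_a-\eta$. The arc $A'$ between $a$ and $a'$ has gain at least $\eta$. By (5) and (6),
$$\Pr[A\subseteq M,\ |M|\le s]\le(s/n)^j(sn)^{3j/4}q(A')=\big(s^{7/4}n^{-1/4}\big)^jq(A')\le\frac{s^{7/2}}{\sqrt n}\,q(A').$$
The arc $A'$ lies within distance $2s$ of $i$, so it is assigned to at most $s^2$ arcs $A$. Hence this case contributes at most $s^{11/2}D/(\eta\sqrt n)=s^{62.5}D/\sqrt n$. ∎

The next lemma is the central step. The constant $C$ in it must not depend on $s$, since the final argument loses a factor exponential in $C$.

**Lemma 6.** *Let $Z_1\ge N/2$ and $C=4\cdot10^5$.*

*(a) If $c(x)\ge n$, then $R\ge Ns^{-55}/(2n)$.*

*(b) Let $v$ be an endpoint of an intact peak. Then $\{v\}$ is a component of an accepted set with probability at most $s^{57}R/N+CD/n$.*

*Proof.* Call $x$ *hot* if at least $n/4000$ vertices have gain at least $0.1$.

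If $c(x)\ge n$, then $x$ is hot. Indeed, by Lemma 3, at least $n/20$ broken edges are not flat. Each shares a vertex with an edge that is lighter by at least $0.1$, and this vertex has gain at least $0.1$. These vertices are distinct, since each determines its heavier edge.

*Hot points.* Fix an endpoint $u$ of a peak with bits $11$. There are $\Omega(n^{53})$ sets of pairwise non-adjacent vertices that consist of $u$ and $53$ vertices of gain at least $0.1$. By (2), each of them has positive gain, and it breaks the peak. By (5), their total probability is $\Omega(n^{53})(sn)^{-54}\ge s^{-55}/n$.

Thus $R\ge Ns^{-55}/(2n)$, which proves (a). It also proves (b) for hot points, because by (6) the probability in question is at most $s/n\le s^{57}R/N$.

*Other points.* If $x$ is not hot, then the light vertices show that
$$F=\{u:-2.3\le g(u)\le-0.1\}$$
has at least $n/4000$ elements. An *$F$-singleton* of $M$ is a component $\{u\}$ with $u\in F$. Among the accepted sets that have $\{v\}$ as a component, let $\mathcal M_1$ contain those with at least $26$ $F$-singletons, and let $\mathcal M_2$ contain the rest.

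Let $M\in\mathcal M_1$. Remove $v$ and the first $26$ $F$-singletons. Then add the left endpoint $u$ of a peak with bits $11$, where $u$ is free for $M$. There are at least $N/2-3s\ge N/4$ choices of $u$.

The resulting set $M'$ has gain at least $2.7+2.6-5.2>0$ and breaks that peak. By (5), $q(M)\le\zeta^{26}q(M')$. Each pair $(M',u)$ arises from at most $n^{26}$ sets $M$, and the sum of $q(M')$ over the distinct pairs is at most $R$. Hence
$$\frac N4\,q(\mathcal M_1)\le(n\zeta)^{26}R=3^{26}s^{52}R ,$$
which gives $q(\mathcal M_1)\le s^{57}R/N$.

Now let $M\in\mathcal M_2$. Replace $v$ by a vertex $u\in F$ that is free for $M$. There are at least $n/5000$ choices. The resulting set $M'$ has $q(M')=q(M)$ and gain at least $2.7-2.3=0.4$.

The set $M'$ has at most $26$ $F$-singletons, one of which is $\{u\}$. So it arises from at most $26$ pairs $(M,u)$. Hence
$$\frac n{5000}\,q(\mathcal M_2)\le26\cdot\frac D{0.4},$$
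which gives $q(\mathcal M_2)\le CD/n$. ∎

#### The potential

Let $\theta=1/(5s^2)$. Give a peak the *value* $1$ if its bits are $00$, the value $\theta$ if it is broken, and the value $0$ if its bits are $11$. Let $\Phi=Z_0+\theta Z_b$ be the total value.

The preceding lemmas allow $\Phi$ to shrink when the cost decreases. We therefore compare it with a barrier that shrinks as well. Define
$$\kappa=40C,\qquad H=ns^{-118},\qquad h(x)=H\exp\big(\kappa(c(x)/n-4)\big),\qquad h_0=He^{-4\kappa}.$$
Then $h_0\le h\le H$, and flipping $r$ bits changes $h$ by at most $8\kappa Hr/n$. Finally, let
$$X=\Phi-h,\qquad\lambda=s^{-60},\qquad Y=e^{-\lambda X}.$$
Every point within distance $s$ of $1^n$ has $\Phi\le s\le h_0$, and thus $Y\ge1$.

**Lemma 7.** *Let $x'$ result from $x$ by one of the following steps:*

- *(i) a truncated elitist step with a regular $p$;*
- *(ii) an elitist one-bit flip;*
- *(iii) an only-worsening step of fixed radius $r$, where $r=1$, or where $1\le r\le s$ and $c(x)\le1.2n$;*
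- *(iv) a blind step of fixed radius $r\ge1$.*

*Then*
$$E[Y(x')]\le\rho\,Y(x)+2e^{-\lambda h_0}$$
*holds with $\rho=1$. If $c(x)\ge n$, then in cases (i), (iii), and (iv) it holds with $\rho=\exp(-\lambda s^{-115})$.*

*Proof.* We first treat (i)–(iii), where at most $s$ bits change. Let $U$ be the sum of the increases of peak values, plus any decrease of $h$. Let $V$ be the sum of the decreases of peak values, plus any increase of $h$. Then $X(x')-X(x)=U-V$ and $0\le U,V\le2s$.

If $X(x)>h_0$, then $Y(x')\le2e^{-\lambda h_0}$, and we are done. So assume $X(x)\le h_0$. Then
$$Z_0\le\Phi\le2h(x)\le2H\qquad\text{and}\qquad Z_1\ge N-2H/\theta\ge N/2 .$$
Since $e^z\le1+z+z^2$ for $|z|\le1$ and $(U-V)^2\le2s(U+V)$, we have
$$e^{-\lambda(U-V)}\le1-\tfrac12\lambda U+\tfrac32\lambda V .$$
We show in each case that $E[V]\le E[U]/4$. This gives
$$E[Y(x')]\le(1-\lambda E[U]/8)\,Y(x).$$
For the smaller value of $\rho$, it then suffices that $E[U]\ge8s^{-115}$.

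*Case (i).* A broken peak becomes $00$ if only its endpoint with bit $1$ is flipped. By (2) and (5), this has probability at least $1/(sn)$. An accepted gain $g\le8s$ lowers $h$ by at least $\kappa h(x)g/(2n)$. Therefore
$$E[U]\ge\theta R+\frac{(1-\theta)Z_b}{sn}+\frac{20C\,h(x)D}{n}.$$

A peak with bits $00$ can change only through a one-vertex component or a long arc. A broken peak becomes $11$ with probability at most $s/n$. Lemmas 5 and 6 thus give
$$E[V]\le2Z_0\Big(\frac{s^{57}R}N+\frac{CD}n\Big)+\frac{s^{63}D}{\sqrt n}+\frac{\theta sZ_b}n .$$
We compare the coefficients of $R$, $Z_b$, and $D$:
$$\frac{2Z_0s^{57}}N\le4s^{-5}\le\frac\theta4,\qquad \frac{\theta s}n\le\frac{1-\theta}{4sn},\qquad\frac{2CZ_0}n+\frac{s^{63}}{\sqrt n}\le\frac{5C\,h(x)}n .$$
The last inequality uses $\sqrt n\ge s^{200}$ and $h_0/n=\Theta(s^{-118})$. Hence $E[V]\le E[U]/4$.

If $c(x)\ge n$, then Lemma 6(a) gives $E[U]\ge\theta R\ge s^{-113}/10\ge8s^{-115}$.

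*Case (ii).* By (2), intact peaks do not change. So $E[V]\le\theta Z_b/n$, while $E[U]\ge(1-\theta)Z_b/n$.

*Case (iii).* Each peak is touched with probability at most $2s/n$. Hence
$$E[V]\le2s\Phi/n+8\kappa Hs/n=O(s^{-117}).$$

Generate $M$ as a random $(r-1)$-set $M_0$ together with one further random vertex. We have $\Pr[g(M_0)\le0]\ge1/160$. This is trivial for $r=1$, and otherwise it follows from (4) and $g(M_0)\ge-8(r-1)$.

Given $M_0$, the further vertex is, with probability at least $N/(4n)$, free for $M_0$ and an endpoint of a peak with bits $11$. If both events occur, then $M$ is a worsening and breaks that peak. Hence $E[U]\ge\theta N/(640n)\ge s^{-59}$, which gives both required bounds.

*Case (iv).* Here we make no assumption on $X(x)$. A peak is untouched with probability at least $1-2r/n$. With probability at least $\sigma_r/2\ge r/(2n)$, it is touched and does not end as $11$. So
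$$E[\Phi(x')]\ge\Big(1-\frac{2r}n\Big)\Phi+\frac{\theta Nr}{2n}\ge\min\{\Phi,2H\}+\frac rn\Big(\frac{\theta N}2-4H\Big).$$
The barrier rises by at most $8\kappa Hr/n$, and $H=o(\theta N)$. Consequently,
$$E[X(x')]\ge\min\{X(x),h_0\}+rs^{-59}.$$

Exchanging one element of $M$ changes $X(x')$ by at most $3$. By (1),
$$E[Y(x')]\le\max\{Y(x),e^{-\lambda h_0}\}\exp\big(-\lambda rs^{-59}+\tfrac92\lambda^2r\big).$$
The last factor is at most $\exp(-\lambda s^{-59}/2)$, which completes the proof. ∎

*Proof of Theorem 2.* Fix $t\ge1$. We bound the probability of sampling $1^n$ in the first $t$ iterations. The argument for $0^n$ is symmetric.

For blind and only-worsening steps, we reveal the radius before the set $M$. Such steps of radius $0$, and idle steps, do not move the search point, and this is known before $M$ is drawn. We omit them when numbering the search points $x_0,x_1,\dots$. After iteration $t$, we continue the sequence with blind one-bit flips.

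*Class (L).* If $1^n$ is sampled, then some $x_j$ with $j\le t$ is within distance $1$ of it, so $Y(x_j)\ge1$. With probability $1-e^{-\Omega(N)}$, the random start has $Z_0\ge N/8$ and thus $X(x_0)\ge h_0$. Given such a start, Lemma 7 yields $E[Y(x_j)]\le(2j+1)e^{-\lambda h_0}$. By Markov's inequality and a union bound, the success probability is at most
$$e^{-\Omega(N)}+O(t^2)e^{-\lambda h_0}.$$

*Class (G).* The random start has expected cost $S/2\ge1.225n$. By bounded differences and Lemma 4, with probability at least $1-(t+1)e^{-\Omega(s)}$ we have $c(x_0)>1.2n$ and none of the first $t$ iterations is exceptional.

In this case, $1^n$ can only be sampled from a point within distance $s$ of it. Let $x_{\tau-1}$ be the last point of cost above $1.2n$ before this happens. Then $c(x_\tau)\ge1.1n$. We take a union bound over the possible values of $\tau$.

For a fixed $\tau\le t$, let $\mathcal E_j$ be the event that

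- $c(x_\tau)\ge1.1n$,
- the points $x_\tau,\dots,x_{\tau+j}$ all have cost at most $1.2n$, and
- none of the $j$ steps between them is exceptional.

At cost at most $1.2n$, a non-exceptional elitist step agrees with its truncation. Likewise, a non-exceptional only-worsening step of radius above $s$ agrees with a blind step. Since $Y\ge0$, Lemma 7 therefore applies to $W_j=Y(x_{\tau+j})\mathbf 1_{\mathcal E_j}$.

Let $t_1=\lfloor n/(80s)\rfloor$. On $\mathcal E_j$, each step lowers the cost by at most $8s$. So $c(x_{\tau+j})\ge n$ for $j\le t_1$, and in particular these points are not within distance $s$ of $1^n$. Thus
$$E[W_{j+1}]\le\rho_jE[W_j]+2e^{-\lambda h_0},$$
where $\rho_j=\exp(-\lambda s^{-115})$ for $j<t_1$ and $\rho_j=1$ afterwards.

We have $W_0\le e^{\lambda H}$ and $t_1s^{-115}\ge2H$. For all $j\ge t_1$, it follows that
$$E[W_j]\le e^{-\lambda H}+2je^{-\lambda h_0}\le(2j+1)e^{-\lambda h_0}.$$
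Success requires $W_j\ge1$ for some $\tau\le t$ and some $j\in[t_1..t]$. The success probability is therefore at most
$$(t+1)e^{-\Omega(s)}+O(t^3)e^{-\lambda h_0}.$$

For both classes, $\lambda h_0=\Theta(ns^{-178})\ge s$. The theorem follows with $t=\lfloor e^{\gamma s}\rfloor$ and a sufficiently small constant $\gamma$. ∎

### 4.3 Comparison of the MA With Specific Algorithms

We now check that Theorem 2 covers the algorithms that outperform the MA on Cliff.

**Corollary 8.** *On the instances of Theorem 2, each of the following algorithms has runtime $e^{\Omega(s)}$ with probability $1-e^{-\Omega(s)}$, also with arbitrary restarts:*

- *(a) the (1+1) EA with mutation rates $\ell/n$, where $1\le\ell\le\frac12\ln s$;*
- *(b) the (1+1) EA with any adaptive choice of rates in $(0,\frac12]$ that, given the history, uses the rate $1/n$ with probability at least $4/s$ in each iteration, in particular the fast (1+1) EA [7];*
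- *(c) the (1+1) EA with stagnation detection [20], with the parameters used in [6];*
- *(d) the move-acceptance hyper-heuristics of [16, 17, 1] with any parameters, using one-bit flips or standard bit mutation with rate $1/n$.*

*Proof.* Let $b_\ell(r)$ be the probability that the rate $\ell/n\le1/2$ flips exactly $r$ bits. Folding increases this probability by a factor of at most $2$. We have
$$\frac{b_\ell(r+1)}{b_\ell(r)}\le\frac{2\ell}{r+1}.$$
For $1\le r\le s$ and $1\le\ell\le s+1$, we also have
$$b_\ell(r)\ge(1-o(1))\frac{e^{-\ell}\ell^r}{r!}\ge(1-o(1))\,e^{-\ell}\ell^rs^{1-r}.$$
These estimates give regularity in (a).

In (b), the rate $1/n$ alone gives $p(r)\ge s^{-r}$. The rates with $\ell\le(r+1)s/8$ contribute at most $\frac s2p(r)$ to $p(r+1)$. By a Chernoff bound, the larger rates contribute at most $2e^{-rs/64}\le s^{-r}\le\frac s2p(r)$.

In (c), the strength $\ell$ is reset to $1$ after each improvement. It grows by one only after at least $1/u_\ell$ unsuccessful iterations, where $u_\ell=(\ell/n)^\ell(1-\ell/n)^{n-\ell}$.

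Regularity requires something only if the nearest better point is at a distance $d\le s$. At strength $\ell=d+1$, each iteration finds that point with probability at least $u_\ell(n-\ell)/\ell$. So the strength exceeds $d+1$ with probability $e^{-\Omega(n/s)}$ per search point. Over $e^{\gamma s}$ iterations this is negligible, and we may cap the strength at $d+1$. For $r\in[d..s]$ and $\ell\le r+1$, we have $e^{-\ell}\ell^r\ge2e^{-2}$. The two estimates above now give regularity.

The algorithms in (d) belong to class (L) if they use one-bit flips, and to class (G) otherwise. ∎

By Theorem 1, the MA with $\alpha=n$ solves the same instances in expected time $O(n^7\log n)$. It does so with one-bit flips, with standard bit mutation, and with the heavy-tailed operator of [7]. For each of these three operators, changing only the acceptance rule turns a polynomial runtime into a superpolynomial one.

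## 5 Conclusions

On Ising rings with weights uniform in $[1,4]$, the MA runs in polynomial time, while the sign-based algorithms of classes (G) and (L) do not. This gives one rigorous answer to the question raised in [6]. On Cliff, the one necessary worsening is at least as large as the useless ones, so preferring small losses does not help. On the weighted ring, moving a defect across a heavy edge is cheaper than creating new defects there, and the MA profits from this difference.

Several questions remain open. Our lower bound does not cover populations or crossover, nor elitist steps with irregular operators such as flipping exactly $r\ge2$ bits. Lemma 6 uses that the weights vary by a factor of more than $3$, so we do not know whether arbitrarily small random perturbations of the unit weights already cause the separation. Finally, the exponent $1/400$ results from generous estimates, and the true order of the runtime of the (1+1) EA with restarts is unknown.
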